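\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{\bf Delayed stochastic recursive control with a generator term $f(y)z$: an exact uniqueness test and non-uniqueness for Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Wen, Wu and Zhang proved the dynamic programming principle for delayed stochastic recursive control with a generator that is monotone in $y$. We determine how far their theory survives when a term $f(y)z$ is added to the generator, for scalar noise, bounded data and a compactly supported H\"older function $f$. The cost functional is uniquely defined for all such data and all controls if and only if $\int_0^1 r\,\omega(r)^{-2}dr=\infty$, where $\omega$ is the $L^2$ modulus of continuity of $f$. In that case the dynamic programming principle holds. We then take the state to be an uncontrolled Brownian motion and the generator to be $f(y)z$. Without delay the solution is unique for every $f$. With any positive delay, and under a local lower bound of power type on the increments of $f$, some bounded Lipschitz terminal functional has two solutions. This covers, after a smooth cut-off, $|y|^\alpha$ for $\alpha<1/2$ and Weierstrass functions of every exponent $\alpha<1$. Both ranges are sharp.

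\medskip
\noindent{\bf Key words:} delayed stochastic recursive control problem, non-Lipschitz generator, dynamic programming principle, non-uniqueness, viscous conservation law.

\medskip
\noindent{\bf AMS subject classifications.} 60H10, 93E20, 90C39.

\section{Introduction}

In a stochastic recursive control problem, the reward of a control is the initial value of a backward stochastic differential equation (BSDE, for short). The model goes back to the stochastic differential utility of Duffie--Epstein \cite{DE}, and its dynamic programming principle to Peng \cite{Peng}. Since the generators used in economics are often not Lipschitz in the utility variable $y$, Pu--Zhang \cite{PZ} replaced the Lipschitz condition by monotonicity.

Many systems also remember their past. Forward-backward systems with delay were studied by Fuhrman--Masiero--Tessitore \cite{FMT} and Chen--Wu \cite{CW}. Wen--Wu--Zhang \cite{WWZ} combined delay with a monotone generator. They proved the dynamic programming principle, and they studied the Hamilton--Jacobi--Bellman equation for generators independent of $z$. Their monotonicity constant is uniform in $z$. This excludes the simplest interaction between the two unknowns, a term $f(y)z$, unless $f$ is constant.

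It is therefore natural to ask which $f$ can be admitted, and whether the delay affects the answer. Existence follows from Lepeltier--San Mart\'{\i}n \cite{LSM}, so the issue is uniqueness. The comparison theorem of Fan--Jiang \cite{FJ} needs a one-sided Osgood modulus that is uniform in $z$. The local monotonicity of Bahlali--Essaky--Hassani--Pardoux \cite{BEHP} forces $f$ to be locally Lipschitz, as does the structure condition of Kobylanski \cite{Kob}. We refer to Fan--Hu--Tang \cite{FHT} for a survey. The familiar counterexamples, such as the generator $\sqrt{|y|}$, come from ordinary differential equations and say nothing about a generator that vanishes at $z=0$. We know of no earlier necessary condition on $f$.

To state the problem, fix $T>0$ and a delay $\delta\ge0$, and write $X_s=(X(s+\theta))_{-\delta\le\theta\le0}$. We consider, for $s\in[t,T]$,
\begin{align}
dX(s)&=b(s,X_s,v(s))\,ds+\Sigma(s,X_s,v(s))\,dW(s),\qquad X_t=\gamma,\label{state}\\
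Y(s)&=\Phi(X_T)+\int_s^T\big[g(r,X_r,Y(r),Z(r),v(r))+f(Y(r))Z(r)\big]dr-\int_s^TZ(r)\,dW(r).\label{bsde}
\end{align}
Here $W$ is scalar, $(b,\Sigma,g,\Phi)$ satisfies the assumptions of \cite{WWZ}, $\Phi$ and $g(\cdot,\cdot,0,0,\cdot)$ are bounded, and $f\not\equiv0$ is H\"older continuous with compact support. In the \emph{Brownian case} $b=g=0$, $\Sigma=1$, there is no control and \eqref{bsde} becomes
\begin{equation}\label{pure}
Y(s)=\xi+\int_s^Tf(Y(r))Z(r)\,dr-\int_s^TZ(r)\,dW(r)
\end{equation}
with $\xi=\Phi(X_T)$. We prove three results.

\begin{itemize}
\item[(i)] In the Brownian case, the solution is unique for every $f$ if $\Phi$ is a bounded Borel function of finitely many values of the path. In particular it is unique if $\delta=0$ (Theorem \ref{markov}).

\item[(ii)] BSDE \eqref{bsde} is uniquely solvable for all data and controls if and only if
\begin{equation}\label{test}
\int_0^1\frac{r\,dr}{\omega(r)^2}=\infty,\qquad\text{where}\quad \omega(r)=\sup_{0<u\le r}\|f(\cdot+u)-f\|_{L^2(\R)}.
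\end{equation}
The dynamic programming principle then holds. For $\delta>0$, the same test decides uniqueness for all bounded Borel $\Phi$ in the Brownian case (Theorem \ref{exact}).

\item[(iii)] Let $\delta>0$, and let $f$ satisfy the local roughness condition \eqref{rough}. Then the Brownian case has two solutions for some bounded \emph{Lipschitz} $\Phi$ (Theorem \ref{lip}). So the value function itself is ambiguous, although by (i) it is well defined when $\delta=0$. The H\"older exponent of $f$ can be arbitrarily close to $1$.
\end{itemize}

There are two main difficulties. First, by (i), a counterexample cannot consist of finitely many Markovian pieces. We show that a short Markovian piece can enlarge the gap between two solutions slightly, and that many pieces together enlarge it at an exponential rate given by the $H^1$ energy of a mollification of $f$. Second, the resulting terminal values have very large Lipschitz constants. To remove these, we use the amplification twice. A first pass, from coarse to fine scales, makes the solution so sensitive that tiny changes of the terminal value can steer it. A second pass, from fine to coarse scales, uses these tiny changes to open a gap of fixed size.

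Several ingredients are classical. The Markovian equation is a viscous conservation law, which we solve by Duhamel's formula as in Escobedo--Zuazua \cite{EZ}, and we use the familiar equation satisfied by its flux. The weight in our uniqueness proof is related to the change of variable of Bahlali--Eddahbi--Ouknine \cite{BEO}. The link between instability and non-uniqueness of BSDEs is in Jia--Yu \cite{JY}. Running through infinitely many scales in finite time is a standard device for transport equations; see Depauw \cite{Dep} and, for an Osgood threshold, Liss--Luan--Tan \cite{LLT}.

Section 2 contains the assumptions and the results we quote. Section 3 gives the main results, and Section 4 applies them to explicit generators. The lemmas are proved in Section 5, and Section 6 concludes.

\section{Preliminaries}

Let $W$ be a scalar Brownian motion with augmented natural filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Let $\C=C([-\delta,0];\R^n)$ with the supremum norm; $n=1$ in the Brownian case. The set $\mathcal U$ of admissible controls consists of the progressively measurable processes with values in a given compact subset of a Euclidean space. A solution of a BSDE is an adapted pair $(Y,Z)$ with $Y$ continuous and $\E[\sup Y^2+\int Z^2ds]<\infty$. The letter $N$ denotes a standard normal variable. We use the following assumptions.

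\begin{itemize}
\item[(A1)] $b$ and $\Sigma$ are continuous, and Lipschitz in $(\gamma,v)$ uniformly in $t$.
\item[(A2)] $\Phi$ is Lipschitz. The function $g$ is continuous and uniformly Lipschitz in $(\gamma,z)$. There are $\mu,M_0\ge0$ and $q\ge1$ such that, for all values of the other variables,
$$(y-y')\big(g(y)-g(y')\big)\le\mu|y-y'|^2,\qquad |g(y)-g(0)|\le M_0(1+|y|^q).$$
\item[(A3)] $\Phi$ and $g(\cdot,\cdot,0,0,\cdot)$ are bounded.
\item[(F)] $f:\R\to\R$ has compact support, is not identically zero, and is $\alpha$-H\"older for some $\alpha\in(0,1]$.
\end{itemize}
Conditions (A1)--(A2) are the hypotheses of \cite{WWZ}. \emph{Assumption (F) is in force throughout.} We put $M=\|f\|_\infty$ and $F(y)=\int_0^yf$.

When \eqref{bsde} is uniquely solvable, the value function is $u(t,\gamma)=\esssup_{v\in\mathcal U}Y(t)$. We denote by $G^{t,\gamma;v}_{t,t'}[\xi]$ the value at $t$ of the same BSDE with terminal value $\xi$ at time $t'$. The dynamic programming principle is the identity
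\begin{equation}\label{dpp}
u(t,\gamma)=\esssup_{v\in\mathcal U}G^{t,\gamma;v}_{t,t'}\big[u(t',X_{t'})\big],\qquad t\le t'\le T .
\end{equation}

\begin{prop}[{\cite[Lemmas 3.1, 3.2 and Theorem 3.5]{WWZ}}]\label{source}
Assume {\rm(A1)--(A2)} and omit the term $f(y)z$ from \eqref{bsde}. Then $u$ is deterministic, is Lipschitz in $\gamma$ uniformly in $t$, and satisfies \eqref{dpp}.
\end{prop}

\begin{prop}[\cite{LSM}]\label{lsm}
A scalar BSDE with a square-integrable terminal value, and a generator that is continuous and of linear growth in $(y,z)$, has a minimal solution $\underline Y$ and a maximal solution $\overline Y$. They are the increasing and decreasing limits of the solutions associated with the Lipschitz inf- and sup-convolutions of the generator.
\end{prop}

We note two consequences. First, let $Y^n$ solve \eqref{pure} with terminal values $\xi_n\to\xi$ in $L^2$, and suppose that each $Y^n(t)$ is deterministic. Then the extremal solutions for $\xi$ satisfy
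\begin{equation}\label{semi}
\underline Y(t)\le\liminf_nY^n(t),\qquad \limsup_nY^n(t)\le\overline Y(t).
\end{equation}
Indeed, $Y^n$ lies between the solutions for any fixed inf- and sup-convolution, and these depend continuously on the terminal value.

Second, under (A1)--(A3), BSDE \eqref{bsde} is solvable for every bounded terminal value, and all its solutions satisfy
\begin{equation}\label{apriori}
|Y(s)|\le K,\qquad \E_s\int_s^T|Z(r)|^2dr\le K .
\end{equation}
The bounds follow from It\^o's formula for $e^{cs}Y(s)^2$, because $y$ times the generator is at most $\mu y^2+C|y|(1+|z|)$. The constant $K$ depends only on $T$, $M$, the constants in (A2)--(A3) and the bound of the terminal value. It is unchanged if $f(y)z$ is replaced by any function bounded by $M|z|$. For existence, replace $y$ in $g$ by its projection on $[-K,K]$, which preserves these bounds, and apply Proposition \ref{lsm}.

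Next, for $\sigma>0$ define
$$f_\sigma(y)=\int_0^1\E f(y+\sigma\sqrt sN)\,ds,\qquad G_\sigma(y)=\frac2\sigma\,\E\big[F(y+\sigma N)-F(y)\big].$$
The heat equation gives $G_\sigma=\sigma f_\sigma'$. Also $|G_\sigma|\le2M$, $G_\sigma$ is Lipschitz, and $\|f-f_\sigma\|_\infty\le C\sigma^\alpha$. Hence, for $0<u\le r\le R/2$ and $\sigma=r^{1/\alpha}$,
\begin{equation}\label{lower}
\|f(\cdot+u)-f\|_{L^2(-R/2,R/2)}\le r\big(\|f_\sigma'\|_{L^2(-R,R)}+C\sqrt R\big).
\end{equation}
Conversely, $f_r'(y)=\int_0^1(r\sqrt s)^{-1}\E[N(f(y+r\sqrt sN)-f(y))]\,ds$ and $\omega$ is subadditive, so
\begin{equation}\label{upper}
\|f_r'\|_{L^2(\R)}^2\le C\lambda(r),\qquad\text{where}\quad\lambda(r)=\omega(r)^2/r^2 .
\end{equation}
Subadditivity also gives $\lambda(r')\le4\lambda(r)$ for $r\le r'$. Thus $\inf_{(0,1]}\lambda>0$, and
\begin{equation}\label{series}
\eqref{test}\quad\Longleftrightarrow\quad\sum_k\frac{2^k}{\lambda(2^{-2^k})}=\infty .
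\end{equation}

Finally, let $P_th(x)=\E h(x+\sqrt tN)$ and $\cI h(t)=\int_0^t\partial_xP_{t-s}h(s)\,ds$. Let $\e\in\R$, and let $\psi$ be bounded Borel or affine. Since $F$ is bounded and Lipschitz, the contraction principle gives a unique solution of
\begin{equation}\label{mild}
U(t)=P_t\psi+\e\,\cI[F(U)](t),
\end{equation}
and it is continuous for $t>0$. This is the mild form of $U_t=\frac12U_{xx}+\e F(U)_x$. We write $S_\e\psi=U(1,\cdot)$.

\section{Main results}

\subsection{Finitely many observation times}

Let $\cB_t$ be the set of bounded Borel functions of finitely many increments of $W$ inside $[t,T]$. We regard them as functionals of the path, and $\Lip$ denotes the Lipschitz constant for the supremum norm.

\begin{thm}\label{markov}
For $\xi\in\cB_t$, BSDE \eqref{pure} has a unique solution. On $[0,t]$ it equals a constant, denoted by $\cE[\xi]$. Moreover:
\begin{itemize}
\item[\rm(a)] $\cE$ is monotone and preserves constants, and $u\mapsto\cE[\xi+u]$ is continuous.
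\item[\rm(b)] Let $\mathbf x$ be a finite vector of increments before $t$. Let $\Theta(x)$ be a bounded Borel function of $x$ and of finitely many fixed increments after $t$. Then $\psi(x)=\cE[\Theta(x)]$ is Borel, and $\cE[\Theta(\mathbf x)]=\cE[\psi(\mathbf x)]$.
\item[\rm(c)] For bounded Borel $\psi$, $c\in\R$ and $\e\ne0$ with $t+\e^2\le T$,
$$\cE\big[\psi\big(c+(W(t+\e^2)-W(t))/\e\big)\big]=S_\e\psi(c).$$
\end{itemize}
\end{thm}

\begin{proof}
Consider first an interval $[t,t']$ and the terminal value $\psi(W(t')-W(t))$. Let $g_m$ be one of the convolutions
$$\inf_{y'}\{f(y')z+m|y-y'|\},\qquad \sup_{y'}\{f(y')z-m|y-y'|\}.$$
Then $g_m$ is Lipschitz, $|g_m|\le M|z|$, and $g_m\to f(y)z$ uniformly for bounded $z$. The contraction principle gives a solution of
$$U_m(s)=P_s\psi+\int_0^sP_{s-r}\,g_m(U_m(r),\partial_xU_m(r))\,dr .$$
By the singular Gronwall inequality, $\|\partial_xU_m(s)\|_\infty\le Cs^{-1/2}$ uniformly in $m$. The pair $(U_m,\partial_xU_m)(t'-s,W(s)-W(t))$ solves the BSDE with generator $g_m$.

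Since $f(U_m)\partial_xU_m=\partial_xF(U_m)$, the function $U_m$ solves \eqref{mild} with $\e=1$ up to an error that tends to zero uniformly, by dominated convergence. The singular Gronwall inequality gives $U_m\to U$ for both convolutions. So the minimal and maximal solutions both equal $U(t'-s,W(s)-W(t))$.

The argument is unchanged if $\psi$ depends measurably on an $\mathcal F_t$-measurable parameter. Backward induction over the observation times gives uniqueness and (b), and scaling gives (c). Monotonicity is inherited from the Lipschitz equations. Continuity holds because $\psi\mapsto U$ is Lipschitz for the supremum norm.
\end{proof}

The next lemma says that a step of duration $\e^2$ and size $\sigma$, started at $y$, multiplies a small gap by about $1+\e G_\sigma(y)$. Its errors are proportional to the gap, even when the gap is far smaller than the error in the data. We write $\|h\|_*=\int|h(x)|e^{-|x|}dx$. The proofs of all lemmas are in Section 5.

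\begin{lem}\label{step}
There are $\e_0\in(0,1]$ and $C_0$, depending only on $f$ and $\alpha$, with the following property. Let $y\in\R$, $0<\sigma\le1$, $0<|\e|\le\e_0$, $0<\eta\le(\sigma|\e|)^{1/\alpha}$ and $\ell(x)=y+\sigma x$. Let $\psi,\phi$ be bounded Borel functions with $\|\psi-\ell\|_*\le\eta$ and $0\le\phi\le\eta$. Then there is $c\in\R$ such that $S_\e\psi(c)=y$ and, for every $\kappa\ge0$,
$$S_\e(\psi+\phi)(c)-y\ \ge\ \E\phi(N)+\kappa\big(\e G_\sigma(y)-C_0\e^2\big)-C_0|\e|\,\|\phi-\kappa\|_* .$$
\end{lem}

Iterating this step gives our main tool.

\begin{lem}[Amplification]\label{amp}
Fix $R_0\ge1$ and let $p=13+20/\alpha$. There are $C_1\ge1$ and $\sigma_0\in(0,1/2)$, depending only on $f,\alpha,R_0$, with the following property. Let $0<\sigma\le\sigma_0$, $\sqrt\sigma\le R\le R_0$ and $0<\theta\le\sigma^p$, and suppose that
$$\Lambda:=R\int_{-R}^R|f_\sigma'|^2dy\ge C_1,\qquad h:=\frac{C_1}{\Lambda}\log\frac1\theta\le t\wedge1 .$$
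Let $\Psi,\Phi\in\cB_t$ be $L$-Lipschitz, and let $\rho,\bar\rho>0$. Assume that $|\Psi|+\bar\rho\le50R_0$ and
\begin{gather*}
\Psi\le\Phi\le\Psi+\bar\rho,\qquad \cE[\Psi]\le-9R,\qquad\cE[\Psi+\bar\rho]\ge9R,\\
|\cE[\Phi]|\le R,\qquad\cE[\Phi+\rho]\ge\cE[\Phi]+\theta .
\end{gather*}
Then for each $y\in[-R,R]$ there are $\Phi'\in\cB_{t-h}$ and an event $E$, determined by finitely many increments inside $[t-h,t]$, such that
\begin{gather*}
\Psi\le\Phi'\le\Psi+\bar\rho,\qquad\Lip\Phi'\le L+\bar\rho\,\sigma^{-p},\qquad\Phi'=\Phi\ \text{on }E,\\
\cE[\Phi']=y,\qquad\cE[\Phi'+\rho1_E]\ge y+\sigma^p .
\end{gather*}
\end{lem}

\subsection{Uniqueness and dynamic programming principle}

The positive direction rests on the following estimate.

\begin{lem}[Stability]\label{stab}
Assume {\rm(A1)--(A3)} and \eqref{test}, and let $K\ge1$ and $\theta>0$. There is $\theta'>0$, independent of $t,t',\gamma,v$, with the following property. Let $(Y,Z)$ solve the equation in \eqref{bsde} on $[t,t']$ with some terminal value. Let $(\tilde Y,\tilde Z)$ solve it with an adapted process $e$ added to the generator. Suppose that both pairs satisfy \eqref{apriori} on $[t,t']$, and that
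$$\E_t\Big[|\tilde Y(t')-Y(t')|^2+\int_t^{t'}|e(s)|\,ds\Big]\le\theta'\quad\text{a.s.}$$
Then $|\tilde Y(t)-Y(t)|\le\theta$ a.s.
\end{lem}

\begin{thm}\label{exact}
Assume {\rm(F)} and let $\delta>0$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $f$ satisfies \eqref{test}.
\item[\rm(b)] For every compact control set, all data satisfying {\rm(A1)--(A3)}, all $(t,\gamma)$ and all $v\in\mathcal U$, BSDE \eqref{bsde} has a unique solution.
\item[\rm(c)] In the Brownian case, \eqref{pure} has a unique solution for all $(t,\gamma)$ and all bounded Borel $\Phi:\C\to\R$.
\end{itemize}
If they hold, then under {\rm(A1)--(A3)} the value function is deterministic, is uniformly continuous in $\gamma$, and satisfies \eqref{dpp}.
\end{thm}

\begin{proof}
\textbf{Step 1.} Assume (a). Lemma \ref{stab} with $e=0$ gives uniqueness for every bounded terminal value, hence (b) and (c).

Let $\pi_n$ be the projection on $[-n,n]$. The generator $g+f_{1/n}(y)\pi_n(z)$ satisfies (A2), so Proposition \ref{source} applies to its value function $u_n$. The corresponding solutions satisfy \eqref{apriori} uniformly in $n$, and
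$$|f_{1/n}(y)\pi_n(z)-f(y)z|\le Cn^{-\alpha}|z|+Mz^2/n .$$
By Lemma \ref{stab}, the cost functionals converge uniformly in $(t,\gamma,v)$. So $u_n\to u$ uniformly, and $u$ is deterministic and uniformly continuous in $\gamma$. A second application of the lemma, with terminal values $u_n(t',X_{t'})$ and $u(t',X_{t'})$, lets us pass to the limit in \eqref{dpp}.

\medskip
\textbf{Step 2.} Assume that (a) fails. Given a nondegenerate interval $[t,t']\subset[0,T]$, we construct a bounded Borel functional $\zeta$ of the increments in $[t,t']$ for which \eqref{pure} has two solutions.

Fix $R=R_0\ge4$ such that $f$ is supported in $[1-R/2,R/2-1]$. Put $r_k=2^{-2^k}$, $\sigma_k=r_k^{1/\alpha}$ and $\theta_k=\sigma_{k+1}^p$. Let $\Lambda_k,h_k$ be the numbers of Lemma \ref{amp} for $(\sigma_k,R,\theta_k)$. By \eqref{series}, $\sum_k2^k/\lambda(r_k)<\infty$. So \eqref{lower} gives $\Lambda_k\ge\lambda(r_k)$ for large $k$, and $h_k\le C2^k/\lambda(r_k)$ is summable. Choose $k_0$ large, and place consecutive intervals $[t_k,t_{k+1}]$ of lengths $h_k$, $k\ge k_0$, inside $[t,t']$.

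Apply Lemma \ref{amp} with $t_{k+1}$ in place of both $t$ and $T$, and with
$$\Psi=-9R,\quad\bar\rho=18R,\quad\Phi=0,\quad\rho=\theta=\theta_k,\quad y=0 .$$
We obtain $\xi_k$ and $E_k$, determined by increments in $[t_k,t_{k+1}]$, such that
$$|\xi_k|\le9R,\qquad\xi_k=0\text{ on }E_k,\qquad\cE[\xi_k]=0,\qquad\cE[\xi_k+\theta_k1_{E_k}]\ge\theta_{k-1}.$$
Let $A_k=E_{k_0}\cap\dots\cap E_k$, with $A_{k_0-1}$ the whole space, and let $\zeta_n=\sum_{k=k_0}^n\xi_k1_{A_{k-1}}$. On each path at most one term is nonzero. So $\zeta_n$ converges pointwise to some $\zeta$ with $|\zeta|\le9R$.

Since $\zeta_{n-1}=0$ on $A_{n-1}$, Theorem \ref{markov}(a,b) gives
$$\cE[\zeta_n]=\cE[\zeta_{n-1}],\qquad\cE[\zeta_n+\theta_n1_{A_n}]\ge\cE[\zeta_{n-1}+\theta_{n-1}1_{A_{n-1}}].$$
Hence $\cE[\zeta_n]=0$ and $\cE[\zeta_n+\theta_n]\ge\theta_{k_0-1}$ for all $n$. By \eqref{semi}, the extremal solutions for $\zeta$ satisfy $\underline Y(0)\le0<\theta_{k_0-1}\le\overline Y(0)$.

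\medskip
\textbf{Step 3.} Taking $[t,t']=[(T-\delta)^+,T]$ shows that (c) fails. For (b), take $[t,t']=[0,T/2]$ and the control set $[-18R/T,18R/T]$. Let $b=v$ and $\Sigma=g=0$, and let $\Phi(\gamma)$ be the projection of $\gamma(0)$ on $[-9R,9R]$. Start from the zero path at time $0$. The admissible control $v=(2\zeta/T)1_{(T/2,T]}$ gives $\Phi(X_T)=\zeta$, so (b) fails.
\end{proof}

\subsection{Non-uniqueness for Lipschitz data}

In Theorem \ref{exact} the irregularity is carried by the control or by a Borel functional. We now remove both. Assume that there are $y_*\in\R$ and $\beta\in(0,1/2]$ such that
\begin{equation}\label{rough}
\int_{|y-y_*|\le r^\beta}|f(y+r)-f(y)|^2dy\ \ge\ r^{2-2\beta}\qquad\text{for $r=2^{-n}$ and all large }n .
\end{equation}

\begin{thm}\label{lip}
Assume {\rm(F)} and \eqref{rough}, and let $0<\delta'\le\delta\wedge T$. There are $c_*>0$ and a bounded Lipschitz $\Phi:\C\to\R$ such that, in the Brownian case, the extremal solutions of \eqref{pure} satisfy
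$$\underline Y(t)\le y_*<y_*+c_*\le\overline Y(t)\qquad\text{for all }t\le T-\delta'\text{ and }\gamma\in\C .$$
The functional $\Phi$ depends only on the increments of the path in $[-\delta',0]$, and $\sup|\Phi-y_*|$ can be made arbitrarily small.
\end{thm}

\begin{proof}
By translation we may assume $y_*=0$. We use Lemma \ref{amp} with $R_0=1$.

\medskip
\textbf{Step 1. The scales.} Fix an integer $m>p/(\alpha\beta)$ and a small negative power $r_1$ of $2$. Put
$$r_{k+1}=r_k^m,\qquad R_k=2r_k^\beta,\qquad\sigma_k=r_k^{1/\alpha},\qquad\theta_k=\sigma_{k+1}^{p+2}.$$
Let $\rho_1=18R_1$ and $\rho_k=\sigma_k^{p+1}$ for $k\ge2$. We say that Lemma \ref{amp} is applied \emph{at level $k$} if $(\sigma,R,\theta)=(\sigma_k,R_k,\theta_k)$.

We have $\sqrt{\sigma_k}\le R_k$. For small $r_1$, \eqref{lower} and \eqref{rough} give $\Lambda_k\ge r_k^{-\beta}$, so $h_k\le Cr_k^\beta\log(1/r_k)$. Choose $r_1$ so small that $\sigma_1\le\sigma_0$ and, for all $k$,
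$$\Lambda_k\ge C_1,\qquad18R_{k+1}\le\sigma_k^p,\qquad2\rho_{k+1}\le\rho_k\le1,\qquad2\sum_jh_j\le\delta'\wedge1 .$$
We work backward from $T$. Each application of the lemma uses the time interval just before those already used.

\medskip
\textbf{Step 2. From coarse to fine scales.} We construct functionals $\Psi_k$ with
\begin{equation}\label{chain}
\cE[\Psi_k]=-9R_k,\qquad\cE[\Psi_k+\rho_k]\ge9R_k,\qquad\Psi_k\le\Psi_{k+1}\le\Psi_k+\rho_k .
\end{equation}
Start with $\Psi_1=-9R_1$. The last relation makes the order intervals $[\Psi_k,\Psi_k+2\rho_k]$ decreasing. They all lie in $[-9R_1,27R_1]$, so the boundedness hypothesis of Lemma \ref{amp} will always hold.

Suppose that $\Psi_k$ is given. The continuous nondecreasing function $u\mapsto\cE[\Psi_k+u]$ goes from $-R_k$ to $R_k$ on a subinterval of $[0,\rho_k]$. Cover this subinterval by at most $2/\rho_{k+1}$ consecutive intervals of length $\rho_{k+1}$ whose left endpoints belong to it. One of these endpoints $u$ satisfies
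$$|\cE[\Psi_k+u]|\le R_k,\qquad\cE[\Psi_k+u+\rho_{k+1}]-\cE[\Psi_k+u]\ge R_k\rho_{k+1}\ge\theta_k .$$
Apply Lemma \ref{amp} at level $k$ with
$$\Psi=\Psi_k,\quad\bar\rho=\rho_k,\quad\Phi=\Psi_k+u,\quad\rho=\rho_{k+1},\quad y=-9R_{k+1},$$
and call the result $\Psi_{k+1}$. Since $\sigma_k^p\ge18R_{k+1}$, it has the properties required in \eqref{chain}.

\medskip
\textbf{Step 3. From fine to coarse scales.} Fix $n\ge2$ and put $\Phi^n_n=\Psi_n$. For $k=n-1,\dots,1$, apply Lemma \ref{amp} at level $k$ with
$$\Psi=\Psi_k,\quad\bar\rho=2\rho_k,\quad\Phi=\Phi^n_{k+1},\quad\rho=\rho_n,\quad y=0,$$
and call the result $\Phi^n_k$. The hypotheses hold at each stage. Indeed, $\Phi^n_{k+1}$ lies in $[\Psi_{k+1},\Psi_{k+1}+2\rho_{k+1}]\subset[\Psi_k,\Psi_k+2\rho_k]$. Its value $\cE[\Phi^n_{k+1}]$ is $-9R_n$ or $0$. Adding $\rho_n$ raises this value by at least $18R_n\ge\theta_k$ if $k=n-1$, and by at least $\sigma_{k+1}^p\ge\theta_k$ otherwise.

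The final functional $\Phi^n=\Phi^n_1$ belongs to $\cB_{T-\delta'}$ and satisfies
\begin{equation}\label{apart}
\cE[\Phi^n]=0,\qquad\cE[\Phi^n+\rho_n]\ge\sigma_1^p,\qquad|\Phi^n|\le27R_1 .
\end{equation}
Moreover, independently of $n$,
$$\Lip\Phi^n\le3\sum_k\rho_k\sigma_k^{-p}=54R_1\sigma_1^{-p}+3\sum_{k\ge2}\sigma_k<\infty .$$

\medskip
\textbf{Step 4. The limit.} Regard $\Phi^n$ as a functional of the segment $X_T\in\C$. The space $\C$ is separable, and the sequence is bounded and uniformly Lipschitz. So a subsequence converges pointwise to a bounded Lipschitz $\Phi$, which depends only on the increments in $[-\delta',0]$. Along it, both $\Phi^n(X_T)$ and $\Phi^n(X_T)+\rho_n$ converge to $\Phi(X_T)$ in $L^2$. Now \eqref{semi} and \eqref{apart} give the result with $c_*=\sigma_1^p$.
\end{proof}

The proof also shows that no rule for selecting a solution can be stable. The two sequences in \eqref{apart} are uniformly Lipschitz and, along the subsequence, converge to $\Phi$ uniformly on compact sets. Each term has a unique solution, yet the values stay at distance at least $c_*$.

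\section{Applications}

By Girsanov's theorem, a solution of \eqref{pure} satisfies $Y(t)=\E^{\mathbb Q}[\Phi(X_T)|\mathcal F_t]$, where $W$ has drift $f(Y)$ under $\mathbb Q$. It is thus the utility of an agent whose belief about the drift depends on the current utility level. By Theorem \ref{markov}, this utility is well defined for every bounded payoff observed at finitely many dates. We now consider payoffs observed over a window of length $\delta>0$. Fix $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-3,3]$.

\medskip
\noindent\textbf{(i) A single cusp.} Let $f(y)=\chi(y)|y|^\alpha$ with $0<\alpha\le1$. \emph{The utility is unique for all bounded Lipschitz payoffs if and only if $\alpha\ge1/2$.}

If $\alpha\ge1/2$, then $\omega(r)^2\le Cr^2\log(2/r)$ for $r\le1$, and Theorem \ref{exact} applies. If $\alpha<1/2$, then $\int_0^r|f(y+r)-f(y)|^2dy=cr^{1+2\alpha}$ for small $r$. So \eqref{rough} holds with $y_*=0$ and any $\beta\in(0,1/2-\alpha)$.

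\medskip
\noindent\textbf{(ii) Weierstrass functions.} Let $0<\alpha<1$ and
$$f(y)=\chi(y)\sum_{k\ge1}2^{-\alpha k}\cos(2^k\pi y).$$
\emph{This function is $\alpha$-H\"older, and some bounded Lipschitz payoff has two utilities.} Every Lipschitz $f$ satisfies \eqref{test}, so the range $\alpha<1$ is sharp.

To check \eqref{rough}, take $\beta=(1-\alpha)/2$, $r=2^{-n}$, and $j$ with $2^{1-j}\le r^\beta<2^{2-j}$. Consider $f(y+r)-f(y)$ on $[0,2^{1-j}]$. The terms with $k>n$ vanish. Those with $j\le k\le n$ are orthogonal, and the $n$th has amplitude $2r^\alpha$. Those with $k<j$ sum to $O(r^{1-\beta(1-\alpha)})=o(r^\alpha)$. So the integral in \eqref{rough} is at least $cr^{\beta+2\alpha}$, and $\beta+2\alpha<2-2\beta$.

\medskip
\noindent\textbf{(iii) Logarithmic moduli.} \emph{The modulus of continuity $r\log^a(1/r)$ guarantees uniqueness for all bounded Borel payoffs if and only if $a\le1/2$.}

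For $a\le1/2$, this modulus implies \eqref{test}. For $a>1/2$, let $r_k=2^{-2^k}$ and $f(y)=\chi(y)\sum_{k\ge1}2^{ak}r_k\cos(\pi y/r_k)$. For $r_{k+1}<r\le r_k$, splitting the sum at $k$ gives $|f(y+r)-f(y)|\le C2^{ak}r\le Cr\log^a(1/r)$. Orthogonality on $[0,2]$ gives $\lambda(r_k)\ge c\,4^{ak}$, so the series in \eqref{series} converges. In particular, Osgood's condition on $f$ is not sufficient.

\section{Proof of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{step}]
Let $\|h\|=\sup_x|h(x)|e^{-|x|}$. For functions of $(t,x)$, let $[h]=\sup_{0<t\le1}\sqrt t\,\|h(t)\|$. The Gaussian kernel gives
\begin{equation}\label{heat}
[P_\cdot h]\le C\|h\|_*,\qquad\sup_{t\le1}\|\cI h(t)\|\le C[h],\qquad\|\cI h\|_\infty\le2\|h\|_\infty ,
\end{equation}
where the second bound uses $\int_0^t(t-s)^{-1/2}s^{-1/2}ds=\pi$. Hence, for small $\e_0$, two solutions of \eqref{mild} satisfy
\begin{equation}\label{dep}
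[U-U']\le C\|\psi-\psi'\|_* .
\end{equation}
Let $U^0,U,U^+$ be the solutions with data $\ell,\psi,\psi+\phi$.

\medskip
\textbf{Step 1. Affine data.} Let $w$ be the bounded solution of $w=1+\e\cI[f(U^0)w]$. We claim that
\begin{equation}\label{affine}
|w|\le2,\qquad|U^0-\ell|\le2M\sigma|\e|,\qquad|w(1,x)-1-\e G_\sigma(y)|\le C|\e|(|\e|+|x|).
\end{equation}
When $f$ is replaced by its mollifications, $U^0$, $w$ and $G_\sigma$ converge uniformly. So we may assume that $f$ is smooth, provided the constants depend only on $M$.

Then $w=U^0_x/\sigma$. The first bound follows from \eqref{heat}. The second follows from $U^0(t)-\ell=\e\sigma\int_0^tP_{t-s}[f(U^0)w](s)\,ds$. For the third, put $Q=w+\frac{2\e}\sigma F(U^0)$. We have $U^0_t=\frac\sigma2Q_x$, and therefore
$$Q_t=\tfrac12Q_{xx}+\e f(U^0)Q_x .$$
By the Feynman--Kac formula, $Q(1,x)=\E Q(0,\Xi)$, where $|\Xi-x-N|\le M|\e|$. That is,
$$w(1,x)=1+\frac{2\e}\sigma\big(\E F(y+\sigma\Xi)-F(U^0(1,x))\big).$$
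Since $F$ is $M$-Lipschitz, the third bound follows.

\medskip
\textbf{Step 2. Perturbed data.} By \eqref{dep}, $[U-U^0]+[U^+-U^0]\le C\eta$. Since $\eta\le\sigma|\e|$, we get $|U(1,x)-\ell(x)|\le C\sigma|\e|$ for $|x|\le1$. For small $\e_0$, the intermediate value theorem gives $c$ with $|c|\le C|\e|\le1$ and $U(1,c)=y$.

The difference $D=U^+-U$ solves
\begin{equation}\label{gap}
D=P_\cdot\phi+\e\cI[\bar fD],\qquad\bar f=\int_0^1f(U+uD)\,du .
\end{equation}
H\"older continuity gives $[\bar f-f(U^0)]\le C\eta^\alpha\le C|\e|$. The remainder $D_1=D-\kappa w-P_\cdot(\phi-\kappa)$ satisfies
$$D_1=\e\,\cI\Big[\bar f\,\big(D_1+P_\cdot(\phi-\kappa)\big)+\kappa\big(\bar f-f(U^0)\big)w\Big].$$
By \eqref{heat}, $\sup_{t\le1}\|D_1(t)\|\le C|\e|(\|\phi-\kappa\|_*+\kappa|\e|)$. Finally,
$$|P_1(\phi-\kappa)(c)-(\E\phi(N)-\kappa)|\le C|c|\,\|\phi-\kappa\|_* .$$
Evaluating $D$ at $(1,c)$ and using \eqref{affine} proves the lemma.
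\end{proof}

\begin{proof}[Proof of Lemma \ref{amp}]
Put $\eta=\sigma^{5/\alpha}$ and $\nu=\eta^4$. The constants $c,C$ below depend only on $f,\alpha,R_0$. We take $C_1$ large and then $\sigma_0$ small.

Call $(\Theta,E)$ an \emph{$(s,y,a)$-pair} if $\Theta\in\cB_{t-s}$, the event $E$ is determined by finitely many increments inside $[t-s,t]$, and
\begin{gather*}
\Psi\le\Theta\le\Psi+\bar\rho,\qquad\Lip\Theta\le L+s\bar\rho\sigma^{-p},\qquad\Theta=\Phi\text{ on }E,\\
\cE[\Theta]=y,\qquad\cE[\Theta+\rho1_E]\ge y+a .
\end{gather*}
This property persists if $s$ increases or $a$ decreases. With $y^\circ=\cE[\Phi]$, the functional $\Phi$ and the whole space form a $(0,y^\circ,\theta)$-pair. By Theorem \ref{markov}(a), for each $|y|\le9R$ there is a \emph{trivial} $(0,y,0)$-pair $(\Psi+u,\emptyset)$. Our goal is an $(h,y,\sigma^p)$-pair for each $|y|\le R$.

\medskip
\textbf{Step 1. Gluing.} Let $(\Theta_j,E_j)$ be $(s,y_j,a_j)$-pairs for $0\le j\le J$. Let $x_1<\dots<x_J$ be points at mutual distances greater than $\nu$. Put
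$$I_0=(-\infty,x_1],\qquad I_j=[x_j+\nu,x_{j+1}]\quad(0<j<J),\qquad I_J=[x_J+\nu,\infty).$$
Set $\Theta(x)=\Theta_j$ on $I_j$, and interpolate linearly on the ramps $(x_j,x_j+\nu)$. Define
$$\psi(x)=\cE[\Theta(x)],\qquad\phi=\sum_ja_j1_{I_j}.$$
Then $|\psi|\le50R_0$, and $\psi=y_j$ on $I_j$. Given $x_*\in\R$ and $|\e|\ge\sigma^4$, put
$$\mathbf x=x_*+\frac{W(t-s)-W(t-s-\e^2)}\e,\qquad E'=\bigcup_j\big(\{\mathbf x\in I_j\}\cap E_j\big).$$
We claim that $(\Theta(\mathbf x),E')$ is an
\begin{equation}\label{glue}
\big(s+\e^2,\ S_\e\psi(x_*),\ S_\e(\psi+\phi)(x_*)-S_\e\psi(x_*)\big)\text{-pair}.
\end{equation}
The two statements about $\cE$ follow from Theorem \ref{markov}. Since $|\Theta_j-\Theta_{j-1}|\le\bar\rho$, the Lipschitz constant increases by at most $2\bar\rho/(\nu|\e|)$. This is at most $\e^2\bar\rho\sigma^{-p}$ by the choice of $p$. The other requirements are immediate.

\medskip
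\textbf{Step 2. Spreading the gap.} We show that a $(\sigma^8,y,\theta/12)$-pair exists for every $|y|\le8R$. The case $y=y^\circ$ is clear, and the two remaining cases are symmetric, so let $y>y^\circ$. Glue the initial pair and the trivial pair at $9R$, with $J=1$, $x_1=0$ and $\e=\sigma^4$.

By \eqref{dep} and translation invariance, $S_\e\psi$ tends to $y^\circ$ at $-\infty$ and to $9R$ at $+\infty$. Choose $x_*$ with $S_\e\psi(x_*)=y$, and let $\varpi=\mathbb P(N+x_*\le0)$. By \eqref{mild} and \eqref{heat},
$$y=\varpi y^\circ+9R(1-\varpi)+O(\sigma^4).$$
Since $R\ge\sqrt\sigma$, this gives $\varpi\ge1/11$. By \eqref{gap} and \eqref{heat}, the gap in \eqref{glue} is at least $\theta(\varpi-C\e)\ge\theta/12$.

\medskip
\textbf{Step 3. A profile for the gap.} Write $G=G_\sigma$. Then
$$\Lambda=R\sigma^{-2}\int_{-R}^RG^2dy\le8M^2R^2\sigma^{-2}.$$
For a constant $C_2$ fixed in Step 4, let $A=\{|y|\le R:\ |G(y)|\ge C_2\sigma/R\}$. If $C_1\ge4C_2^2$, then $R\sigma^{-2}\int_AG^2\ge\Lambda/2$. So a constant multiple $V$ of $G^21_A$ satisfies
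$$\int V\,dy=\sigma^2/R,\qquad0\le V\le2G^21_A/\Lambda .$$

With $u=\xi^2/2$, consider $(1-e^{-u})^{-1}-u^{-1}-1$ as a function of $\xi\in\R$. It is smooth and belongs to $H^1(\R)$, so it is the Fourier transform of an integrable function. Hence $(1-e^{-u})^{-1}-u^{-1}$ is the Fourier transform of a finite signed measure $\mathfrak m$. Let $\mathfrak m_\sigma$ be its image under $y\mapsto\sigma y$, and define
$$\tau_0(y)=2+\frac12\sqrt{1+\frac{y^2}{R^2}}-\frac1{\sigma^2}\int|y-y'|V(y')\,dy',\qquad\tau=\tau_0+\mathfrak m_\sigma*V .$$
The function $\tau_0$ is $2/R$-Lipschitz and at most $3$. It is at least $1/2$ on $[-R,R]$ and at most $-1/2$ for $|y|\ge8R$. Also $\|\mathfrak m_\sigma*V\|_\infty\le C/\Lambda\le1/4$ and $\|\mathfrak m_\sigma*V\|_{L^1}\le C\sigma^2/R$. Therefore
\begin{equation}\label{tent}
\tau\le4,\qquad\tau\ge\tfrac14\ \text{ on }[-R,R],\qquad\tau<0\ \text{ for }|y|\ge8R,
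\end{equation}
and, for all $y$,
\begin{equation}\label{flat}
\|\tau^+(y+\sigma\,\cdot)-\tau_0^+(y)\|_*\le C\sigma/R .
\end{equation}

Let $\mathcal Lk(y)=\E k(y+\sigma N)-k(y)$, and define $V_\sigma$ in the same way as $f_\sigma$. The last term of $\tau_0$ has second derivative $-2V/\sigma^2$, so $\mathcal L$ maps it to $-V_\sigma$. With $u=\sigma^2\xi^2/2$, the map $V\mapsto V_\sigma$ has Fourier multiplier $(1-e^{-u})/u$, and $\mathcal L$ has multiplier $e^{-u}-1$. It follows that $\mathcal L(\mathfrak m_\sigma*V)=V_\sigma-V$. This holds at every point, because it comes from an identity between finite measures. The square root in $\tau_0$ is convex, with second derivative at least $c/R^2$ on $[-9R,9R]$. Altogether,
\begin{equation}\label{sub}
\E\tau^+(y+\sigma N)\ge\tau(y)-V(y)+c\sigma^2\qquad\text{for }|y|\le8R .
\end{equation}

\medskip
\textbf{Step 4. Exponential growth.} Put $\e(y)=32G(y)/\Lambda$ on $A$, and $\e(y)=\sigma^4$ elsewhere. On $A$ we have $|\e|\ge32C_2\sigma/(R\Lambda)\ge c\sigma^3$. So in both cases
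$$\sigma^4\le|\e|\le\e_0,\qquad\Lambda\e^2\le1 .$$
Let $a(s)=\frac\theta{100}\exp\big(2^{-11}\Lambda(s-\sigma^8)\big)$, and let $s_*$ solve $a(s_*)=\eta/4$. For large $C_1$ we have $\sigma^8\le s_*\le h$. We claim that
\begin{equation}\label{claim}
\text{an $(s,y,a(s)\tau^+(y))$-pair exists for all }s\in[\sigma^8,s_*]\text{ and }|y|\le9R .
\end{equation}
For $s=s_*$ and $|y|\le R$, the gap is then at least $\eta/16\ge\sigma^p$, which proves the lemma.

We prove \eqref{claim} by induction on the integer part of $s/\sigma^8$. If $\tau(y)\le0$, take the trivial pair. Otherwise $|y|<8R$; write $\e=\e(y)$. If $s-\e^2<\sigma^8$, then $a(s)\tau(y)\le\theta/12$ and Step 2 applies. In the remaining case, \eqref{claim} is known at $s-\e^2$. Put $a=a(s-\e^2)$ and $\ell(x)=y+\sigma x$.

Divide $\ell^{-1}([-9R,9R])$ into cells $[x_j,x_{j+1}]$, $0<j<J$, with lengths between $\eta^2$ and $2\eta^2$. Let $a_j$ be the mean of $a\tau^+\circ\ell$ over the $j$th cell. Choose $y_j\in\ell([x_j,x_{j+1}])$ with $a\tau^+(y_j)\ge a_j$. By the induction hypothesis, $(s-\e^2,y_j,a_j)$-pairs exist. Add the trivial pairs at $y_0=-9R$ and $y_J=9R$, and glue as in Step 1.

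The ramps have measure at most $C\eta^2$ for the weight $e^{-|x|}dx$, and the cells cover $\{|x|\le\sigma^{-1/2}\}$. Hence $\|\psi-\ell\|_*\le C\eta^2\le\eta$. Also $0\le\phi\le4a\le\eta$ and $\eta\le(\sigma|\e|)^{1/\alpha}$. With $\kappa=a\tau_0^+(y)$, averaging over the cells and \eqref{flat} give
$$\E\phi(N)\ge a\big(\E\tau^+(y+\sigma N)-C\eta^2\big),\qquad\|\phi-\kappa\|_*\le Ca\sigma/R .$$
Take for $x_*$ the point given by Lemma \ref{step}. By \eqref{glue} and \eqref{sub}, and since $\eta^2\le\sigma^{10}$, we obtain an $(s,y,a\Gamma)$-pair with
$$\Gamma=\tau(y)-V(y)+\tfrac c2\sigma^2+\tau_0^+(y)\big(\e G(y)-C_0\e^2\big)-C_3|\e|\sigma/R .$$
The constant $C_3$ does not depend on $C_1$ or $C_2$. We fix $C_2=16C_3$.

If $y\in A$, then $\e G=\Lambda\e^2/32$ and $\tau_0\ge1/2$. For $C_1\ge64C_0$,
$$C_0\e^2\le\e G/2,\qquad V\le\e G/16,\qquad C_3|\e|\sigma/R\le\e G/16 .$$
So $\Gamma\ge\tau(y)+\Lambda\e^2/256$. If $y\notin A$, then $V(y)=0$ and $\Gamma\ge\tau(y)+\frac c2\sigma^2-C\sigma^4$. The same bound follows, because $\Lambda\e^2\le C\sigma^6$. Since $0<\tau(y)\le4$ and $\Lambda\e^2\le1$, we conclude that
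$$a\Gamma\ge a\,\tau(y)\exp(2^{-11}\Lambda\e^2)=a(s)\tau(y).$$
This proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stab}]
Fix $r\in(0,1]$ and let $H(y)=\sup_{y'\ne y}|f_r(y')-f_r(y)|/|y'-y|$. This function is continuous, because $f_r'$ is Lipschitz. The Hardy--Littlewood maximal inequality and \eqref{upper} give $0<\|H\|_{L^2}^2\le C\lambda(r)$. With $\iota=1/(36K)$, define $w$ on $[-K,K]$ by
$$w(-K)=1,\qquad w'(-K)=0,\qquad w''=\iota\Big(\frac{H^2}{\|H\|_{L^2}^2}+\frac1{2K}\Big).$$
Then $1\le w\le2$ and $0\le w'\le2\iota$.

Put $\Delta=\tilde Y-Y$ and $\Gamma=\tilde Z-Z$. We have
$$|f(\tilde Y)\tilde Z-f(Y)Z|\le M|\Gamma|+H(Y)|\Delta||Z|+Cr^\alpha(|Z|+|\tilde Z|).$$
By It\^o's formula and (A2)--(A3), the drift of $\Delta^2w(Y)$ is at least
\begin{align*}
&\Gamma^2+\tfrac12w''(Y)\Delta^2Z^2-4H(Y)\Delta^2|Z|-4\iota|\Delta\Gamma Z|\\
&\quad-C\iota\Delta^2|Z|-C|\Delta\Gamma|-C\Delta^2-Cr^\alpha(|Z|+|\tilde Z|)-C|e| .
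\end{align*}
Young's inequality gives
\begin{gather*}
4H|Z|\le\frac{\iota H^2Z^2}{2\|H\|_{L^2}^2}+\frac{8\|H\|_{L^2}^2}\iota,\qquad4\iota|\Delta\Gamma Z|\le\tfrac12\Gamma^2+8\iota^2\Delta^2Z^2,\\
C\iota|Z|\le\iota^2Z^2+C',\qquad C|\Delta\Gamma|\le\tfrac12\Gamma^2+C'\Delta^2 .
\end{gather*}
Since $9\iota^2=\iota/(4K)$, the drift is at least $-C\lambda(r)\Delta^2-Cr^\alpha(|Z|+|\tilde Z|)-C|e|$. Let $m(s)=\E_t\Delta(s)^2$. Gronwall's inequality and \eqref{apriori} give
$$m(s)\le Ce^{C\lambda(r)(s'-s)}\big(m(s')+r^\alpha+\theta'\big),\qquad t\le s\le s'\le t',$$
where $C$ does not depend on $r$.

Let $r_k=2^{-2^k}$, so that $r_{k-1}=\sqrt{r_k}$. There are $c>0$ and $k_0$ such that, for $k>k_0$,
$$\max\{m(s'),\theta'\}\le r_k^\alpha\quad\text{and}\quad s'-s\le\frac{c\,2^k}{\lambda(r_k)}\qquad\Longrightarrow\qquad m(s)\le r_{k-1}^\alpha .$$
Increase $k_0$ so that $r_{k_0}^\alpha\le\theta^2$. By \eqref{series}, there is $n$ with $\sum_{k_0<k\le n}c\,2^k/\lambda(r_k)\ge T$. Take $\theta'=r_n^\alpha$ and apply the implication for $k=n,\dots,k_0+1$, starting at $t'$. This gives $\Delta(t)^2=m(t)\le\theta^2$.
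\end{proof}

\section{Conclusion}

For scalar noise, bounded data and $f$ satisfying (F), the dynamic programming theory of \cite{WWZ} extends to the generator $g+f(y)z$ exactly when \eqref{test} holds. In the Brownian case no such condition is needed without delay. Under \eqref{rough}, any positive delay makes the value function ambiguous for a Lipschitz terminal functional. These examples violate the monotonicity assumption of \cite{WWZ}, so they limit extensions of that paper and do not contradict it.

We have not studied viscosity solutions. We also leave open the exact condition for Lipschitz functionals in the Brownian case, when $f$ satisfies neither \eqref{test} nor \eqref{rough}.

\end{document}
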